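# EPI/HYPO-CONVERGENCE FROM SLICE CONVERGENCE BY ONE SEPARATION

Claude

*Autonomous unpublished manuscript*

*Abstract.* We give a short proof that slice convergence of convex parents implies extended epi/hypo-convergence of their Lagrangians when the limit Lagrangian is closed, and hence that limits of saddle points are saddle points. The proof starts from the definition of slice convergence and rests on one separation argument. It works in arbitrary Banach spaces, with the weak topology on the primal variable. Bagh stated the theorem with a weak\* topology on that variable, and in that form it is false. We prove the weak\* form when closedness is also taken in the weak\* topology. More generally, we show that it holds for all sequences with a given limit exactly when it holds for the constant sequence.

*Key words and phrases.* Slice convergence, epi/hypo-convergence, Lagrangians, saddle points, separation.

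**• Introduction.** Duality attaches to a convex minimization problem on a Banach space $X$ a convex function $F$ on $X\times Y$. The objective is $F(\cdot,0)$, and the second variable describes perturbations. Partial conjugation turns $F$ into a Lagrangian $K$ on $X\times Y^*$, of which $F$ is called the convex parent. A saddle point of $K$ is a pair $(\bar x,\bar y^*)$ with
$$K(\bar x,y^*)\le K(\bar x,\bar y^*)\le K(x,\bar y^*)\qquad\forall x\in X,\ \forall y^*\in Y^*,$$
and it consists of a solution and a multiplier. When $F$ is approximated by functions $F_n$, one wants limits of saddle points of their Lagrangians $K_n$ to be saddle points of $K$.

Attouch and Wets [2] introduced epi/hypo-convergence for this purpose. In reflexive spaces, Azé, Attouch and Wets [3] derived it from Mosco convergence of the parents. Bagh [4, Theorem 1.4] passed to nonreflexive spaces by using slice convergence. His proof has three lemmas, two of which concern an auxiliary Lagrangian built from the conjugates $F_n^*$. Its substantial step is quoted: the Attouch–Beer characterization of slice convergence by recovery sequences for both $F_n$ and $F_n^*$ [1]. That result belongs to Beer's theory of the bicontinuity of conjugation [5], [6, Ch. 8]. The consequence for saddle points is then drawn from a theorem of Wright [11].

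In this paper we use none of these results. We separate an epigraph from a half-cylinder of radius $R$. The separating hyperplane has slope $O(1/R)$, and this estimate yields the theorem. The complete proof consists of Lemma 1.1 and the two paragraphs that follow Theorem 1.2.

The statement in [4] needs a correction. It assumes that $X$ has a predual and tests the $K_n$ along weak\* convergent sequences in $X$, while all closures are taken in norm. This version fails even for a constant sequence on $\ell^1\times\mathbb R$ (Example 2.1), so it cannot be proved verbatim. We prove the same two inequalities in three settings:

- with the weak topology on $X$, for closed $K$, and without a predual;
- with the weak\* topology on $X$, when $K$ is closed with respect to that topology;
- with either topology, for every $F$ whose constant sequence satisfies them.

The first two cases form Theorem 1.2. The third, Proposition 2.3, is a separate complement. It covers every limit $F$ for which the printed theorem is true.

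Several ingredients are known. The statement of Lemma 1.1 is one direction of the Attouch–Beer characterization, written in terms of affine minorants. Testing epigraphs against graphs of affine functions over balls goes back to Beer [5]; see also [9]. Separation from a growing family of test sets is used by Borwein and Vanderwerff [7, Theorem 3.2]. The easy half of Theorem 1.2 is argued as in [4, Lemma 1.1], and the passage to saddle points follows the pattern of [2] and [3]. Wenczel and Eberhard [10] also study saddle points under slice convergence. We have not had access to that chapter, and we claim no priority for the formulation with the weak topology.

**• Preliminaries.** Throughout, $X$ and $Y$ are real Banach spaces. The letters $s$, $w$, $w^*$ denote the norm, weak and weak\* topologies, and an unmarked arrow denotes norm convergence. The letter $\tau$ stands for the weak topology of $X$ or, if $X$ is the dual of a Banach space, for its weak\* topology. Sequences that converge in any of these topologies are bounded.

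For a normed space $Z$, let $\mathcal E(Z)$ be the set of proper, convex, lower semicontinuous (lsc) functions on $Z$. The gap between two sets is $D(A,B)=\inf\{\|a-b\|:a\in A,\ b\in B\}$. A sequence $f_n$ *slice converges* to $f$ in $\mathcal E(Z)$ if
$$D(\operatorname{epi}f_n,B)\to D(\operatorname{epi}f,B)$$
for every nonempty closed bounded convex set $B\subset Z\times\mathbb R$.

The *extended lower closure* $\underline{\mathrm{cl}}\,g$ of an extended-real-valued function $g$ is its lsc hull if that hull never takes the value $-\infty$. Otherwise it is the constant $-\infty$. The *extended upper closure* is $\overline{\mathrm{cl}}\,g=-\underline{\mathrm{cl}}(-g)$. A subscript names the topology. Both operations preserve order and fix constants. For functions of $(x,y^*)$, the lower closure acts on $x$ and the upper closure on $y^*$.

Apart from the uniform boundedness principle, we need only the following textbook facts.

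**Theorem 0.1.** [8, Ch. I] (i) *If $A$ and $U$ are disjoint nonempty convex subsets of a normed space and $U$ is open, then some continuous affine function is $\le0$ on $A$ and $>0$ on $U$.*

(ii) *The extended lower closure of a convex function on a Hausdorff locally convex space is the supremum of its continuous affine minorants.*

For $F\in\mathcal E(X\times Y)$, put, as in [4],
$$\overline K(x,y^*)=\inf_{y\in Y}\{F(x,y)-\langle y,y^*\rangle\},\qquad
\underline K(x,y^*)=\sup_{x^*\in X^*}\{\langle x,x^*\rangle-F^*(x^*,y^*)\}.$$
A *Lagrangian* of $F$ is a convex-concave function $K$ with $\underline K\le K\le\overline K$. The functions $\underline K_n$, $K_n$, $\overline K_n$ are associated with $F_n$ in the same way.

The function $\overline K(\cdot,y^*)$ is convex, and its conjugate is $F^*(\cdot,y^*)$. Hence $\underline K(\cdot,y^*)$ is the supremum of the continuous affine minorants of $\overline K(\cdot,y^*)$, and
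$$\underline K=\underline{\mathrm{cl}}_s\overline K=\underline{\mathrm{cl}}_w\overline K.$$
In particular, for a continuous affine function $p$ on $X$,
$$p\le\underline K(\cdot,y^*)\iff p(u)+\langle y,y^*\rangle\le F(u,y)\quad\forall(u,y)\in X\times Y.\tag{0.1}$$

We call $K$ *$\tau$-closed* if $\overline{\mathrm{cl}}_s\,\underline{\mathrm{cl}}_\tau\overline K=\overline K$. For $\tau=w$ this reads $\overline{\mathrm{cl}}_s\underline K=\overline K$. This is the closedness assumed and used in [4], and we then simply call $K$ *closed*. A closed $K$ is $w^*$-closed if, for example, every $\underline K(\cdot,y^*)$ is weak\* lsc.

Finally, the sequential limits of functions $L_n$ on $X\times Y^*$ are
$$e_s/h_{w^*}\text{-ls}\,L_n(x,y^*)=\sup_{y_n^*\xrightarrow{w^*}y^*}\ \inf_{x_n\to x}\ \limsup_nL_n(x_n,y_n^*),$$
$$h_s/e_\tau\text{-li}\,L_n(x,y^*)=\inf_{x_n\xrightarrow{\tau}x}\ \sup_{y_n^*\to y^*}\ \liminf_nL_n(x_n,y_n^*).$$

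**1. Continuity results.** The following lemma contains all that we need from slice convergence.

**Lemma 1.1.** *Let $f_n$ slice converge to $f$ in $\mathcal E(Z)$.*

(i) *Every point of $\operatorname{epi}f$ is the limit of a sequence of points $(z_n,t_n)\in\operatorname{epi}f_n$.*

(ii) *If $\ell$ is continuous and affine and $\inf(f-\ell)>0$, then there are $z_n^*\to0$ in $Z^*$ such that $\ell+z_n^*\le f_n$ for all large $n$.*

*Proof.* For (i), take $B$ to be a single point.

For (ii), use (i) to choose $M>0$ and points $a_n$ with $\|a_n\|\le M$ and $(f_n-\ell)(a_n)\le M$. Fix $R>M$, and let $B$ be the graph of $\ell$ over the ball $\|z\|\le R$. The Lipschitz function $(z,t)\mapsto t-\ell(z)$ vanishes on $B$ and is at least $\inf(f-\ell)$ on $\operatorname{epi}f$, so $D(\operatorname{epi}f,B)>0$. For all large $n$, therefore, $B$ misses $\operatorname{epi}f_n$. That is, $f_n-\ell>0$ on the ball.

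For such $n$, separate $\operatorname{epi}(f_n-\ell)$ from the open half-cylinder $\{(z,t):\|z\|<R,\ t<0\}$. The vertical line over $a_n$ meets both sets, so the hyperplane is not vertical. It is thus the graph of a function $z^*+c$ with
$$z^*+c\le f_n-\ell\ \text{ on }Z,\qquad z^*+c\ge0\ \text{ on }\{\|z\|<R\}.$$
The second inequality says that $c\ge R\|z^*\|$. The first then gives $\ell+z^*\le f_n$ and
$$(R-M)\|z^*\|\le\langle a_n,z^*\rangle+c\le M.$$
So the numbers $\rho_n=\inf\{\|z^*\|:\ell+z^*\le f_n\}$ satisfy $\limsup_n\rho_n\le M/(R-M)$. Since $R$ is arbitrary, $\rho_n\to0$. Choose $z_n^*$ attaining this infimum to within $1/n$. $\square$

**Theorem 1.2.** *Let $F_n$ slice converge to $F$ in $\mathcal E(X\times Y)$. Then*
$$e_s/h_{w^*}\text{-ls}\,\overline K_n\le\overline K\qquad\text{and}\qquad h_s/e_\tau\text{-li}\,\underline K_n\ge\underline{\mathrm{cl}}_\tau\overline K.\tag{1.1}$$
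*Consequently, if $K$ is $\tau$-closed,*
$$\underline{\mathrm{cl}}_s\big(e_s/h_{w^*}\text{-ls}\,\overline K_n\big)\le\underline K\qquad\text{and}\qquad\overline{\mathrm{cl}}_s\big(h_s/e_\tau\text{-li}\,\underline K_n\big)\ge\overline K.\tag{1.2}$$
*The first inequality in (1.2) does not require closedness.*

*Proof.* Fix $(x,y^*)$ and a real $\alpha>\overline K(x,y^*)$. Choose $y$ with $F(x,y)\le t:=\alpha+\langle y,y^*\rangle$. By Lemma 1.1(i), there are points $(x_n,y_n,t_n)\in\operatorname{epi}F_n$ converging to $(x,y,t)$. Whenever $y_n^*\xrightarrow{w^*}y^*$,
$$\overline K_n(x_n,y_n^*)\le t_n-\langle y_n,y_n^*\rangle\to\alpha.$$
This proves the first inequality in (1.1).

Now fix a real $\alpha<\underline{\mathrm{cl}}_\tau\overline K(x,y^*)$. By Theorem 0.1(ii), there is a $\tau$-continuous affine function $p$ with $p(x)=\alpha$ and $\inf(\overline K(\cdot,y^*)-p)>0$. Lemma 1.1(ii) applies to $F$ and $\ell(u,y)=p(u)+\langle y,y^*\rangle$. Combined with (0.1) for $F_n$, it gives $x_n^*\to0$ and $y_n^*\to y^*$ such that
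$$\underline K_n(\cdot,y_n^*)\ge p+x_n^*\qquad\text{for all large }n.\tag{1.3}$$
Whenever $x_n\xrightarrow{\tau}x$, it follows that
$$\underline K_n(x_n,y_n^*)\ge p(x_n)+\langle x_n,x_n^*\rangle\to\alpha.$$
This proves the second inequality in (1.1). Applying $\underline{\mathrm{cl}}_s$ to the first and $\overline{\mathrm{cl}}_s$ to the second gives (1.2). $\square$

**Corollary 1.3.** *Let $F_n$ slice converge to $F$, and let $K$ be $\tau$-closed. Suppose that, along a subsequence, $(x_n,y_n^*)$ is a saddle point of $K_n$, with $x_n\xrightarrow{\tau}\bar x$ and $y_n^*\xrightarrow{w^*}\bar y^*$. Then $(\bar x,\bar y^*)$ is a saddle point of $K$, and $K_n(x_n,y_n^*)\to K(\bar x,\bar y^*)$ along that subsequence.*

*Proof.* Subsequences inherit slice convergence, so we may relabel. The values $\gamma_n=K_n(x_n,y_n^*)$ satisfy
$$\underline K_n(x_n,\cdot)\le\gamma_n\le\overline K_n(\cdot,y_n^*).$$
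Hence the constant $\limsup_n\gamma_n$ lies below $e_s/h_{w^*}\text{-ls}\,\overline K_n(\cdot,\bar y^*)$, and the constant $\liminf_n\gamma_n$ lies above $h_s/e_\tau\text{-li}\,\underline K_n(\bar x,\cdot)$. Closures preserve these bounds. By (1.2), for all $x$ and $y^*$,
$$K(\bar x,y^*)\le\liminf_n\gamma_n\le\limsup_n\gamma_n\le K(x,\bar y^*).$$
Taking $(x,y^*)=(\bar x,\bar y^*)$ identifies the limit, and the same display then gives the saddle inequalities. $\square$

REMARKS. No closedness of the $K_n$ was used. For $\tau=w$, closedness of $K$ can also be dropped if the upper closure in (1.2) is taken in the weak\* topology of $Y^*$. Indeed,
$$\sup_{y^*}\{\underline K(x,y^*)+\langle y,y^*\rangle\}=F^{**}(x,y)=F(x,y),$$
so Theorem 0.1(ii) gives $\overline{\mathrm{cl}}_{w^*}\underline K=\overline K$ for every $F$. The proof of Corollary 1.3 works with this closure as well. Thus, for $\tau=w$, the corollary holds without any closedness assumption.

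For $X=\{0\}$, the second inequality in (1.1) reads
$$\inf_{y_n^*\to y^*}\limsup_nF_n^*(y_n^*)\le F^*(y^*).$$
This is the dual recovery condition of Attouch and Beer. The step quoted in [4] is therefore a special case of the theorem, which is why we have proved it.

**2. More on the weak\* topology and closedness.** Nothing in this section is needed for Section 1. We first show that the closedness hypothesis cannot simply be omitted, and then determine exactly when (1.2) holds. We write $\delta_C$ for the indicator function of a set $C$.

**Example 2.1.** Let $X=\ell^1=(c_0)^*$ and $Y=\mathbb R$. Put
$$F_n(x,y)=F(x,y)=\Big|1-\sum_ix_i\Big|+\delta_{\{0\}}(y).$$
Then $\underline K(x,y^*)=\overline K(x,y^*)=|1-\sum_ix_i|$ is finite and norm continuous. All hypotheses of [4, Theorem 1.4] are satisfied.

Let $e_n$ be the unit vectors of $\ell^1$. For each $x$, the points $x+(1-\sum_ix_i)e_n$ converge weak\* to $x$, and $K$ vanishes at them. Therefore
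$$\overline{\mathrm{cl}}_s\big(h_s/e_{w^*}\text{-li}\,\underline K_n\big)\equiv0,\qquad\text{while}\qquad\overline K(0,y^*)=1.$$
So the second conclusion of that theorem fails. Corollary 1.5 of [4] fails too: the saddle points $(e_n,0)$ converge weak\* to $(0,0)$, which is not a saddle point.

The error lies in the proof of [4, Lemma 1.2], which passes to the limit in $\langle x_n,x_n^*\rangle$ when $x_n\xrightarrow{w^*}x$ and $x_n^*\to x^*$. This is justified if $x^*$ belongs to the predual of $X$, but not for a general $x^*\in X^*$.

**Example 2.2.** Closedness in the norm topologies is said in [4] to be automatic, but it is a real hypothesis. Let $X=\mathbb R$, $Y=c_0$ and $F_n=F=\delta_C$, where
$$C=\Big\{(x,y):\|y\|_\infty\le1,\ x=\sum_{i\ge1}2^{-i}y_i\Big\}.$$
The projection of $C$ on $X$ is $(-1,1)$. Thus $\overline K(1,\cdot)\equiv+\infty$, whereas $\overline K(x,y^*)\le\|y^*\|$ for $|x|<1$. By lower semicontinuity, $\underline K(1,y^*)\le\|y^*\|$, so $K$ is not closed. Testing with $x_n=1$ shows that the second inequality in (1.2) fails.

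Both examples use constant sequences. The next result shows that this is the only obstruction.

**Proposition 2.3.** *Let $F_n$ slice converge to $F$ in $\mathcal E(X\times Y)$, and let $H$ be the $h_s/e_\tau$-li of the constant sequence $\underline K$. Then*
$$h_s/e_\tau\text{-li}\,\underline K_n\ge H.$$
*Consequently, (1.2) holds for every sequence that slice converges to $F$ if and only if it holds for the constant sequence $F_n=F$.*

*Proof.* Fix $x_n\xrightarrow{\tau}x$, a point $y^*$, real numbers $\beta<\alpha<H(x,y^*)$, and $\varepsilon>0$.

Step 1: We find an open convex set that misses $\operatorname{epi}F$. Let $D_k$ be the set of points at distance less than $1/k$ from $\operatorname{conv}\{x_n:n\ge k\}$. Every sequence $u_k\in D_k$ is $\tau$-convergent to $x$. Put
$$U_k=\{(u,y,t):u\in D_k,\ t<\alpha+\langle y,y^*\rangle-\varepsilon\|y\|\}.$$
Suppose that every $U_k$ contains a point $(u_k,y_k,t_k)$ of $\operatorname{epi}F$. Whenever $\|v^*-y^*\|\le\varepsilon$, we then have
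$$\underline K(u_k,v^*)\le t_k-\langle y_k,v^*\rangle<\alpha.$$
This gives $H(x,y^*)\le\alpha$, a contradiction. Fix $k$ with $U_k\cap\operatorname{epi}F=\emptyset$.

Step 2: We find $v^*\in Y^*$ and a norm continuous affine function $p$ such that
$$\|v^*-y^*\|\le\varepsilon,\qquad p\le\overline K(\cdot,v^*),\qquad p(x_n)\ge\alpha\ \text{ for }n\ge k.\tag{2.1}$$
By Theorem 0.1(i), some function $q(u)+\langle y,b^*\rangle-\lambda t$, with $q$ continuous and affine, is $\le0$ on $\operatorname{epi}F$ and $>0$ on $U_k$. Necessarily $\lambda\ge0$.

If $\lambda>0$, normalize so that $\lambda=1$. Then $q\le\overline K(\cdot,b^*)$, and
$$q(u)+\langle y,b^*-y^*\rangle+\varepsilon\|y\|\ge\alpha\qquad\forall u\in D_k,\ \forall y\in Y.$$
Scaling $y$, and then taking $y=0$, shows that $p=q$ and $v^*=b^*$ satisfy (2.1).

If $\lambda=0$, then $b^*=0$. So $q>0$ on $D_k$, and $q\le0$ on the projection of $\operatorname{dom}F$ on $X$. In particular $q$ is not constant. For $n\ge k$, the set $D_k$ contains the open ball of radius $1/k$ about $x_n$, so $\inf_{n\ge k}q(x_n)>0$. Testing $H(x,y^*)>\alpha$ on the constant sequence $x$ gives $v^*$ with $\|v^*-y^*\|\le\varepsilon$ and $\underline K(x,v^*)>-\infty$. Hence $\overline K(\cdot,v^*)$ has a continuous affine minorant $p_0$. For $m>0$, the function $p=p_0+mq$ is again a minorant, because $\overline K(u,v^*)=+\infty$ wherever $q(u)>0$. Since $(x_n)$ is bounded, $p$ satisfies (2.1) for large $m$.

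Step 3: We pass to $K_n$. The derivation of (1.3) used only norm continuity of the affine function, so it applies to $v^*$ and $p-(\alpha-\beta)/2$. It gives $v_n^*\to v^*$ with $\underline K_n(x_n,v_n^*)\ge\beta$ for large $n$. The sets
$$S_n=\{z^*\in Y^*:\underline K_n(x_n,z^*)\ge\beta\}$$
therefore satisfy $\limsup_n\operatorname{dist}(y^*,S_n)\le\varepsilon$. They do not depend on $\varepsilon$, so these distances tend to $0$. Hence there are $y_n^*\to y^*$ with $\liminf_n\underline K_n(x_n,y_n^*)\ge\beta$. This proves the inequality.

The last assertion follows by applying $\overline{\mathrm{cl}}_s$, since the first inequality in (1.2) always holds. $\square$

The proof of Corollary 1.3 uses only (1.2) along the subsequence. Its conclusion therefore holds whenever the constant sequence $F_n=F$ satisfies (1.2).

## REFERENCES

[1] ATTOUCH, H. and BEER, G., *On the convergence of subdifferentials of convex functions*, Arch. Math. (Basel), 60 (1993), 389–400.

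[2] ATTOUCH, H. and WETS, R. J.-B., *A convergence theory for saddle functions*, Trans. Amer. Math. Soc., 280 (1983), 1–41.

[3] AZÉ, D., ATTOUCH, H. and WETS, R. J.-B., *Convergence of convex-concave saddle functions: applications to convex programming and mechanics*, Ann. Inst. H. Poincaré Anal. Non Linéaire, 5 (1988), 537–572.

[4] BAGH, A., *Epi/hypo-convergence: the slice topology and saddle points approximation*, J. Appl. Anal., 2 (1996), 13–39.

[5] BEER, G., *The slice topology: a viable alternative to Mosco convergence in nonreflexive spaces*, Nonlinear Anal., 19 (1992), 271–290.

[6] BEER, G., *Topologies on Closed and Closed Convex Sets*, Kluwer (1993).

[7] BORWEIN, J. M. and VANDERWERFF, J., *Dual Kadec-Klee norms and the relationships between Wijsman, slice and Mosco convergence*, arXiv:math/9302212 (1993).

[8] EKELAND, I. and TEMAM, R., *Convex Analysis and Variational Problems*, North-Holland (1976).

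[9] LASSONDE, M., *Subdifferential stability and subdifferential sum rules*, arXiv:1812.11464.

[10] WENCZEL, R. and EBERHARD, A., *Slice convergence of sums of convex functions in Banach spaces and saddle point convergence*, in Optimization: Structure and Applications, Springer (2009).

[11] WRIGHT, S. E., Doctoral thesis, University of Washington (1990), as quoted in [4, Theorem 0.2].
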